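# A Fourth-Power Law for Sparse Recovery by the Stable Minima of Mini-Batch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Su (2023) showed that, for diagonal linear networks, the linear stability of single-sample SGD bounds the $\ell_1$ norm of the predictor and yields test error $\tilde O(1/n)$. We determine the best guarantee that stability can give at batch size $B$ when the learning rate is tuned optimally. For random $\pm1$ inputs and a $k$-sparse sign vector in $\mathbb R^d$, there is a sharp threshold at
$$n_*=2k\Big(1+\frac{B-1}{k}\Big)^4\log\frac dn .$$
Above it, and for $k\ne2$, every minimum that is stable at the largest admissible learning rate represents the target exactly. Below it, no learning rate improves the $\ell_1$-based bound by more than a constant factor, as long as that bound is nontrivial. We also compute the error below the threshold, including its leading constant. For $k=1$ and $d=n^2$, the critical batch size is $(n/(2\log n))^{1/4}$, and at twice this size the optimal guarantee is only $(1+o(1))\sqrt{2\log n/n}$. The usual combination of Hessian trace and spectral norm estimates the stability threshold within a factor of two, yet it predicts the square of the true critical batch size.

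## 1 Introduction

An over-parameterized model has many global minima, and only some of them are stable for SGD at a given learning rate (LR). Stability therefore restricts the effective hypothesis class, and raising the LR restricts it further (Wu, Ma and E, 2018).

Wu and Su (2023) turned this observation into generalization bounds. They proved that a minimum that is stable for batch size one has Hessian trace at most $2/\eta$. For diagonal linear networks the trace controls the $\ell_1$ norm of the predictor, so the risk is $\tilde O(1/(\eta^2n))$. For gradient descent (GD), only the top eigenvalue is constrained, and no comparable bound follows.

Their argument keeps a single consequence of stability, and it treats the two extreme batch sizes. This leaves two questions.

- How much can the bound be improved by using the whole stability condition?
- Up to which batch size does stability guarantee the rate $1/n$?

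**Our contributions.** The set of stable minima shrinks as the LR grows. The best possible guarantee is thus the worst risk among the *most stable* minima, those that survive at the largest LR. We analyze these minima for sparse regression.

- We locate the threshold for exact recovery, with its constant, jointly in sparsity and batch size (Theorem 4.1). At $B=1$ it is the Donoho–Tanner threshold $2k\log(d/n)$. For $B\gg k$ it grows as $B^4$. Below the threshold, the norm-based argument has the optimal order.
- We describe an intermediate phase in which the most stable minima are consistent but biased (Theorem 4.2). For fixed $k$, and up to logarithms, this phase is $n^{1/4}\ll B\ll n^{1/2}$. The target is shrunk by an explicit factor, and the rest of the labels is memorized by many irrelevant coordinates.
- We show that the standard sharpness surrogate misses this phase (Proposition 4.3).

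### 1.1 Related works

**Stability thresholds.** Mean-square stability was studied by Défossez and Bach (2015), Wu, Ma and E (2018), and Ma and Ying (2021). Mulayoff and Michaeli (2024) gave the exact threshold at a given minimum as an eigenvalue of an operator on matrices. Sums of the form $\sum_j\eta\lambda_j/(2-\eta\lambda_j)$ appear in Paquette et al. (2021), Velikanov et al. (2023), and Agarwala and Pennington (2024), under high-dimensional or spectral approximations. Our task is to optimize the exact threshold over all interpolating networks.

**Flatness and sparse recovery.** Nacson et al. (2022) related GD stability to the $\ell_1$ norm for non-centered data. Ding et al. (2022) proved exact recovery for minimizers of a scaled Hessian trace. Even et al. (2023) showed that large steps can help SGD and hurt GD on diagonal networks, because GD penalizes the true support more heavily. Sanyal et al. (2026) refined that analysis. A penalty on the support also drives our results. Their weights depend on the training trajectory, whereas ours are determined by stability, which lets us compute a threshold in $B$.

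**Random polytopes.** The constant in $2k\log(d/n)$ is due to Donoho and Tanner (2009) for Gaussian designs. The $\ell_1$ cost of fitting a vector with independent features is known sharply for Gaussians (Wang et al., 2022), and up to constants for signs (Litvak et al., 2005). We need the sharp cost for signs together with control of the resulting Hessian, and prove both in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $D_c=\operatorname{diag}(c)$. The symbol $\lesssim$ hides a constant independent of $n$. "W.h.p." means with probability tending to one. All $o(\cdot)$ bounds are uniform over the vectors and indices under discussion.

## 2 Preliminaries

Let $x_1,\dots,x_n$ be independent and uniform on $\{\pm1\}^d$. They form the rows of a matrix $X$, whose columns are $\xi_1,\dots,\xi_d$. The labels are $y=X\beta^*$, where $\beta^*\in\{0,\pm1\}^d$ has support $S$ of size $k\ge1$. By symmetry, we take $\beta^*_j=1$ on $S$. These inputs satisfy Assumption 5.1 of Wu and Su, and the proof of their Theorem 5.3 applies to them.

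The model is $f(x;\theta)=\langle a\odot b,x\rangle$ with $\theta=(a,b)$, trained with the loss $\frac12(f-y)^2$. Put $\beta=a\odot b$ and $\alpha=a\odot a+b\odot b$. Then $\alpha\ge2|\beta|$ coordinatewise, and we call $\theta$ *balanced* if equality holds. The population risk, divided by that of the zero predictor, is
$$\operatorname{err}(\theta)=\|\beta-\beta^*\|^2/k .$$

Let $g_i=\nabla f(x_i;\theta)$. At a global minimum the Hessian is $G=\frac1n\sum_ig_ig_i^T$, and the Gram matrix of the gradients is $K=XD_\alpha X^T$. Linearized SGD is $\delta_{t+1}=(I-\eta G_t)\delta_t$, where $G_t$ averages $g_ig_i^T$ over $B$ fresh independent uniform indices.

**Definition 2.1** (Wu and Su, Definition 3.1). A global minimum is *stable* if $\|\mathbb E\delta_t\delta_t^T\|_F\le\|\mathbb E\delta_0\delta_0^T\|_F$ for all $t$ and all initial laws.

We use the following parameters throughout:
$$\kappa=1-\frac1B,\qquad q=\frac Bk,\qquad \omega=1+\frac{B-1}k=1+\kappa q,\qquad L=\log\frac dn,\qquad m=\sqrt{\frac n{2kL}} .$$
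Thus $n_*=2k\omega^4L$ and $n/n_*=(m/\omega^2)^2$.

**Assumption 2.2.** The numbers $d,k,B$ may depend on $n$. As $n\to\infty$, we have $L\to\infty$, $L\log n=o(n)$, and $m\ge1/2$.

The last condition says that $k\le2n/L$, which includes the threshold of $\ell_1$ minimization.

## 3 The dynamical stability of mini-batch SGD

Define
$$u(t)=\frac t{1-\kappa t}\qquad(t\ge0,\ \kappa t<1),$$
and apply $u$ to matrices through their eigenvalues. For an $n\times n$ matrix $U\succeq0$ and $c\in\mathbb R^n$, let
$$\Psi_c(U)=\min\{\operatorname{tr}(Y^TUY):\ Y+Y^T=2D_c\},\qquad \Lambda(U)=\max_{c\ne0}\frac{n\Psi_c(U)}{\|c\|^2}.$$

**Proposition 3.1.** Let $T=\eta K/(2n)$. A global minimum is stable if and only if $\kappa\|T\|<1$ and $\Lambda(u(T))\le B$. Moreover,
$$\operatorname{tr}U\le\Lambda(U)\le n\max_iU_{ii}. \tag{1}$$
Stability is preserved when $T$ decreases in the semidefinite order.

**Corollary 3.2.** Every stable minimum of the diagonal network satisfies
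$$\sum_{j=1}^du(\eta|\beta_j|)\le B. \tag{2}$$
In particular, $\|\beta\|_1\le B/\eta$. Let $\eta_0=q/\omega\le1$, so that $u(\eta_0)=q$. If $\eta>\eta_0$, then every stable minimum has
$$\operatorname{err}(\theta)\ge(1-\eta_0/\eta)^2. \tag{3}$$

The proofs are in Appendix B. Condition (2) charges small coefficients at the $\ell_1$ rate and large ones at a much higher rate.

Let $\mathcal S(\eta)$ be the set of stable global minima. These sets are compact, decreasing in $\eta$, and nonempty for small $\eta$. If $y\ne0$, they are empty for large $\eta$. Stability is a closed condition in $(\eta,\theta)$, so there is a largest $\eta_{\max}$ with $\mathcal S(\eta_{\max})\neq\emptyset$. We call its elements the *most stable minima*. The best guarantee that stability can provide is
$$\mathcal E=\min_{\eta\le\eta_{\max}}\ \max_{\theta\in\mathcal S(\eta)}\operatorname{err}(\theta)=\max_{\theta\in\mathcal S(\eta_{\max})}\operatorname{err}(\theta).$$

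**Comparison with existing works.** Proposition 3.1 is a dual form of the criterion of Mulayoff and Michaeli (2024), and an exact counterpart of the noise kernel of Agarwala and Pennington (2024). The functional $\Psi_c$ is a parallel sum in the sense of Anderson and Duffin (1969). This form is useful because it separates a convex map $u$ from a concave map $\Psi_c$, which allows us to compare different minima.

## 4 Diagonal linear networks

### 4.1 The threshold for exact recovery

**Theorem 4.1.** Suppose Assumption 2.2 holds, and fix $\varepsilon\in(0,1)$. W.h.p., every most stable minimum $\theta$ satisfies the following.

- **(a)** If $n\ge(1+\varepsilon)n_*$ and $k\ne2$, then $\beta=\beta^*$.
- **(b)** If $n\le(1-\varepsilon)n_*$, then $\operatorname{err}(\theta)\ge c_\varepsilon\min\{1,\omega^2/m^2\}$, where $c_\varepsilon>0$ depends only on $\varepsilon$.
- **(c)** In all cases, $\operatorname{err}(\theta)\lesssim\omega^2/m^2=2(k+B-1)^2L/(kn)$.

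Part (c) is the argument of Wu and Su applied at batch size $B$, with a sharper logarithm. Parts (a) and (b) show how far it can be improved. On one side of the threshold it can be replaced by zero. On the other side it has the right order whenever it is nontrivial. For $m\to\infty$, the threshold is the batch size
$$B_*=\Big(\frac{k^3n}{2\log(d/n)}\Big)^{1/4},$$
up to a factor $1+o(1)$.

**Proof idea.** The target loses stability near $\eta_0$, where it exhausts the budget in (2). Shrinking it by a small fraction $s$ frees a budget of about $\eta_0sk\,u'(\eta_0)=\eta_0sk\omega^2$. The residual $sy$ must then be fitted by irrelevant coordinates, which costs $\eta_0skm$. The exchange increases stability exactly when $\omega^2>m$, that is, when $n<n_*$.

Two further steps are needed. For (b), condition (2) is only necessary, so we construct an interpolator and verify the full criterion. For (a), condition (2) is not exactly tight at the target, so we work with the maximizer in the definition of $\Lambda$. Both are in Appendix C.

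**Remark.** When $k=2$, the restricted inputs $\pm(1,1)$ and $\pm(1,-1)$ are orthogonal, and the dynamics at the target splits into two systems. Our proof of (a) does not cover this case. All other statements do.

### 4.2 The error beyond the threshold

**Theorem 4.2.** Suppose Assumption 2.2 holds, $m\to\infty$, and $\sqrt m\le\omega=O(m)$. Put
$$s_*=\frac{\omega-\sqrt m}{\omega+m}.$$
W.h.p., every most stable minimum satisfies $\|\beta-(1-s_*)\beta^*\|=o(\sqrt k\,\omega/m)$. In particular,
$$\mathcal E=\big(s_*+o(\omega/m)\big)^2 .$$

For example, take $k=1$, $d=n^2$, and $B=\lceil\lambda B_*\rceil$ with $\lambda>0$ fixed. Then w.h.p.
$$\mathcal E=0\quad\text{if }\lambda<1,\qquad\qquad \mathcal E=(1+o(1))(\lambda-1)^2\sqrt{\frac{2\log n}{n}}\quad\text{if }\lambda>1.$$
So the rate $\tilde O(1/n)$ cannot be extended past $B_*$ by any choice of LR. Consistency persists until the much larger batch size $B\asymp B_*^2$.

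### 4.3 The comparison between stability and sharpness

A common way to pass from SGD to GD is to combine the trace and the spectral norm:
$$\Phi(\theta)=\kappa\|G\|+\operatorname{tr}(G)/B .$$
Quantities of this form set the step sizes in Jain et al. (2018) and Ma et al. (2018).

**Proposition 4.3.** A global minimum is stable if $\eta\Phi\le2$, and only if $\eta\Phi\le4$. Suppose also that Assumption 2.2 holds, $k=1$, and $B\le(1-\varepsilon)B_*^2$. Then w.h.p. every minimizer of $\Phi$ among global minima has $\beta=\beta^*$.

Thus, throughout $B_*\ll B\ll B_*^2$, the flattest minimum in this sense is the target, while none of the most stable minima is.

## 5 Conclusion

For sparse regression with diagonal networks, stability can certify much more than an $\ell_1$ bound, but only up to a batch size of order $(k^3n/\log(d/n))^{1/4}$. Beyond it, the argument of Wu and Su has the optimal order, and the largest learning rates force an explicit bias.

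Our statements concern the set of linearly stable minima. They do not say which minimum SGD reaches from a given initialization. The constants rely on sign inputs and on equal magnitudes in the target, and we do not claim that they are universal.

---

# Appendix

## A Technical background

### A.1 Matrix inequalities

**Lemma A.1.** Let $U\succeq0$ have orthonormal eigenvectors $w_j$ and eigenvalues $\lambda_j$. Read $0/0$ as $0$.

1. For every factorization $U=JJ^T$,
$$\Psi_c(U)=\sum_{j,l}\frac{2\lambda_j\lambda_l}{\lambda_j+\lambda_l}(w_j^TD_cw_l)^2=\max_{A=A^T}\big\{2\operatorname{tr}(J^TD_cJA)-\operatorname{tr}(AJ^TJA)\big\}.$$
2. $\Psi_c$ is concave and nondecreasing in $U$.
3. We have $n\Psi_c(U)=c^TNc$, where $N_{ij}=2n\int_0^\infty(Ue^{-sU})_{ij}^2\,ds\ge0$. The row sums of $N$ are $nU_{ii}$. Consequently (1) holds, and
$$\Psi_{\mathbf 1+\gamma}(U)=\operatorname{tr}((I+2D_\gamma)U)+\Psi_\gamma(U).$$
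4. Suppose the nonzero eigenvalues of $U$ are within a factor two of each other. If $0\preceq U'\preceq U$, then
$$\Psi_\gamma(U)-\Psi_\gamma(U')\le12\|\gamma\|_\infty^2\operatorname{tr}(U-U').$$

*Proof.* (1) In the eigenbasis of $U$, the minimization splits over pairs of indices. Each pair minimizes $\lambda_jY_{jl}^2+\lambda_lY_{lj}^2$ with $Y_{jl}+Y_{lj}$ fixed. In the singular bases of $J$, the maximization splits over the entries $A_{jl}$. The linear coefficient is $2\sqrt{\lambda_j\lambda_l}\,w_j^TD_cw_l$ and the quadratic coefficient is $-(\lambda_j+\lambda_l)/2$. Both problems give the stated sum.

(2) By definition, $\Psi_c$ is a minimum of nondecreasing linear functions of $U$.

(3) For symmetric $M$ we have $\sum_{i,j}c_ic_jM_{ij}^2=\operatorname{tr}(D_cMD_cM)$. Take $M=Ue^{-sU}$, integrate, and compare with part 1. The $i$th row sum is $2n\int_0^\infty(U^2e^{-2sU})_{ii}\,ds=nU_{ii}$. The top eigenvalue $\Lambda(U)$ of the symmetric nonnegative matrix $N$ lies between its average and its largest row sum. Expanding $(\mathbf1+\gamma)^TN(\mathbf1+\gamma)$ gives the last identity.

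(4) Take $J$ of full column rank, and put $H=J^TJ$ and $g=\|\gamma\|_\infty$. Then $U'=JVJ^T$ with $0\preceq V\preceq I$. Such a $V$ is a convex combination of orthogonal projections. By concavity, we may assume that $V$ is a projection, say of corank $\ell$.

The maximizer in part 1 for $\Psi_\gamma(U)$ is $A=2\int_0^\infty e^{-sH}J^TD_\gamma Je^{-sH}ds$. Since $-gH\preceq J^TD_\gamma J\preceq gH$, we have $\|A\|\le g$. Use the same $A$ with the factorization $U'=(JV)(JV)^T$. For any $M$, the matrix $M-VMV=(I-V)M+VM(I-V)$ has nuclear norm at most $2\ell\|M\|$. Applying this to $J^TD_\gamma J$ and to $H$ shows that the objective drops by at most $6\ell g^2\|H\|$. Finally, $\operatorname{tr}(U-U')=\operatorname{tr}((I-V)H)\ge\ell\|H\|/2$. ∎

**Lemma A.2.** Let $T,T'\succeq0$ with $\kappa\|T\|<1$. Put $R=(I-\kappa T)^{-1}=I+\kappa u(T)$ and $E=T'-T$.

1. If $\kappa\|T'\|<1$, then $u(T')\succeq u(T)+RER$. In particular, $u$ preserves the semidefinite order.
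2. If $E\succeq0$ and $\kappa\|R\|\|E\|\le\vartheta<1$, then $\kappa\|T'\|<1$ and $u(T')\preceq u(T)+RER/(1-\vartheta)$.

*Proof.* With $R'=(I-\kappa T')^{-1}$, the resolvent identity gives
$$u(T')-u(T)=RER+\kappa RER'ER .$$
The last term is positive semidefinite, which proves part 1. In part 2, $I-\kappa T'\succeq(1-\vartheta)\|R\|^{-1}I$. Hence $\kappa ER'E\preceq\frac\vartheta{1-\vartheta}E$. ∎

### A.2 Random sign matrices

Let $X_S$ and $Z$ consist of the columns of $X$ inside and outside $S$. Write $\bar x_i$ for the rows of $X_S$, and put $\Sigma=X_S^TX_S/n$ and $v=y/\|y\|$.

We use two standard results. First, a $p\times l$ matrix $M$ of independent signs satisfies $\|M^TM/p-I\|\lesssim\sqrt{(l+t)/p}$ with probability at least $1-2e^{-t}$, provided $l+t\le p$ (Vershynin, 2018, Theorem 4.6.1). Second, w.h.p. every $h\in\ker X$ satisfies
$$\|h\|\lesssim\sqrt{L/n}\,\|h\|_1 \tag{4}$$
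(Mendelson et al., 2007; Baraniuk et al., 2008).

Take $t=k\sqrt L$ in the first result. Hoeffding's inequality also gives $|y_i|\le\min\{k,2\sqrt{k\log n}\}$ for all $i$, w.h.p. Therefore, w.h.p.,
$$\|\Sigma-I\|=o(1/m),\qquad \|y\|=(1+o(1))\sqrt{nk},\qquad n\|v\|_\infty^2\lesssim\min\{k,\log n\}. \tag{5}$$
The probability estimates below are conditional on an $X_S$ satisfying (5).

**Lemma A.3 (The cost of irrelevant coordinates).** W.h.p., for every unit vector $w\in\operatorname{range}(X_S)$ and every $z$,
$$\langle w,Zz\rangle\le(1+o(1))\sqrt{2L}\,\|z\|_1+o(\sqrt n)\,\|z\|. \tag{6}$$
Moreover, every $h\in\ker X$ satisfies
$$\|h_{S^c}\|_1\ge(1-o(1))\,m\sqrt k\,\|h_S\|\ge(1-o(1))\,m\|h_S\|_1. \tag{7}$$

*Proof.* Let $\tau^2=2L+2\log L$. For fixed $w$ and $j\notin S$, put $Y_j=(|\langle w,\xi_j\rangle|-\tau)_+$. Hoeffding's inequality gives $\mathbb P(Y_j>s)\le2e^{-\tau^2/2}e^{-s^2/2}$. Hence $\mathbb Ee^{Y_j^2/4}\le1+2n/(dL)$, and
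$$\mathbb P\Big(\sum_jY_j^2>n/\sqrt L\Big)\le\exp\Big(\frac{2n}L-\frac n{4\sqrt L}\Big).$$
Take a union bound over a $1/L$-net of the unit sphere of $\operatorname{range}(X_S)$. Its size is at most $(3L)^k=e^{o(n/\sqrt L)}$. On the net we obtain
$$\langle w,Zz\rangle\le\tau\|z\|_1+\sqrt n\,L^{-1/4}\|z\|.$$
This inequality passes to the convex hull of the net, which contains the ball of radius $1-1/L$. That proves (6).

For (7), assume $h_S\neq0$ and put $z=h_{S^c}$. Apply (6) with $w$ in the direction of $Zz=-X_Sh_S$. The left side is $(1+o(1))\sqrt n\|h_S\|$. By (4) and $kL\le2n$,
$$\sqrt n\|z\|\lesssim\sqrt L\|z\|_1+\sqrt n\|h_S\|.$$
So the last term of (6) can be absorbed. It remains to note that $\sqrt{n/(2L)}=m\sqrt k$. ∎

The next two proofs use a change of measure. For $0<\tau\le\sqrt{2L}$, (5) gives $\tau\|v\|_\infty=o(1)$. Let $Q_\tau$ have density $\varphi(\xi)=\prod_i(1+\tau v_i\xi_i)$ with respect to the uniform law on $\{\pm1\}^n$. Under $Q_\tau$ the coordinates are independent, the mean is $\tau v$, and the variances lie in $[1-o(1),1]$. Uniformly in $\xi$,
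$$\log\varphi(\xi)=\tau\langle v,\xi\rangle-\tau^2/2+o(\tau^2). \tag{8}$$

**Lemma A.4 (An interpolator off the support).** There is an absolute constant $C_0$ with the following property. Let $m\le\mu=O(m)$. W.h.p. there is a $z\in\mathbb R^d$, vanishing on $S$, such that
$$Xz=y,\qquad \|z\|_1\le(1+o(1))k\mu,\qquad \frac1nXD_{|z|}X^T\preceq\frac{C_0}\mu\big(vv^T+o(1)I\big).$$

*Proof.* Fix $\delta\in(0,1/2)$ and put $\tau=(1-\delta)\sqrt{n/k}/\mu$. Then $\tau\to\infty$ and $\tau\le(1-\delta)\sqrt{2L}$. Choose two disjoint blocks of $p=\lfloor d/3\rfloor$ columns of $Z$.

*Step 1: an approximate fit.* Let $\Omega=\{\xi:\langle v,\xi\rangle\le\tau+\sqrt\tau\}$. Chebyshev's inequality gives $Q_\tau(\Omega^c)\le1/\tau$. By (8), $\varphi\le W:=e^{(1-\delta)L}$ on $\Omega$. Note that $nW/p\to0$.

On the first block, set $z^0_j=\varphi(\xi_j)\mathbf 1_\Omega(\xi_j)/p$. The sum of these weights has mean at most $1$ and variance at most $W/p$. The vector $\sum_jz_j^0\xi_j$ has total variance at most $nW/p$, and its mean is
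$$Q_\tau(\Omega)\,\tau v-\mathbb E_{Q_\tau}[(\xi-\tau v)\mathbf1_{\Omega^c}].$$
The last term has norm at most $\tau^{-1/2}$, by Cauchy–Schwarz in each direction. Put $\tau'=Q_\tau(\Omega)\tau$. Then w.h.p.
$$\|z^0\|_1\le1+o(1),\qquad \sum_jz_j^0\xi_j=\tau'v-e,\qquad\|e\|=o(1).$$

*Step 2: its curvature.* For a unit vector $w$, let $Y_j=\langle w,\xi_j-\tau v\rangle^2$. Hoeffding's lemma implies $\mathbb E_{Q_\tau}e^{Y_j/4}\le\sqrt2$. Since $pz_j^0/W\in[0,1]$, convexity gives
$$\mathbb E\exp\Big(\frac{pz^0_jY_j}{4W}\Big)\le1+\frac1W\mathbb E_{Q_\tau}(e^{Y_j/4}-1)\le e^{1/W}.$$
Thus $\mathbb P(\sum_jz_j^0Y_j\ge8)\le e^{-p/W}$. As $p/W\gg n$, we can take a union bound over a $1/4$-net of size $9^n$. It gives $\|\sum_jz_j^0(\xi_j-\tau v)(\xi_j-\tau v)^T\|\le16$. Therefore
$$\sum_jz_j^0\xi_j\xi_j^T\preceq32I+3\tau^2vv^T.$$

*Step 3: an exact fit.* Let $Z_2$ be the second block. W.h.p. $\|Z_2\|\lesssim\sqrt p$. For unit $w$, Khintchine's inequality gives $\mathbb E\|Z_2^Tw\|_1\ge p/\sqrt3$. By symmetrization and contraction, the supremum over unit $w$ of the deviation from this mean has expectation at most $4\sqrt{np}=o(p)$. So w.h.p. $\|Z_2^Tw\|_1\ge p/2$ for all unit $w$.

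By duality, $Z_2z^1=e$ has a solution with $\|z^1\|_\infty\le2\|e\|/p$. Both $\|z^1\|_1$ and $\|Z_2D_{|z^1|}Z_2^T\|$ are then $o(1)$.

Set $z=(\|y\|/\tau')(z^0+z^1)$. The prefactor is $(1+o(1))k\mu/(1-\delta)$, and $k\mu/n\le1/(\mu\tau^2)$. This gives all three claims, with $C_0$ independent of $\delta$ and an extra factor $1/(1-\delta)$ in the $\ell_1$ bound. Let $\delta\to0$ sufficiently slowly. ∎

**Lemma A.5 (Correlated columns).** Fix $\rho\in(0,1/4)$, and let
$$\mathcal I=\{j\notin S:|\langle v,\xi_j\rangle|\ge(1-\rho)\sqrt{2L}\}.$$
W.h.p., every $z$ vanishing on $S$ satisfies
$$\sqrt n\,\|z\|\lesssim\|(I-vv^T)Xz\|+\sqrt{\rho L}\,\|z_{\mathcal I}\|_1+\sqrt L\,\|z_{\mathcal I^c}\|_1,$$
with a constant independent of $\rho$.

*Proof.* Put $\tau=(1-\rho)\sqrt{2L}$, $\ell_1=\lfloor\delta_0n/(\rho L)\rfloor$ and $\ell_2=\lfloor\delta_0n/L\rfloor$, for a small absolute constant $\delta_0$. Consider disjoint sets $S_1,S_2\subset S^c$ with $|S_1|\le\ell_1$ and $|S_2|\le\ell_2$. Call the pair *bad* if $(I-vv^T)X_{S_1\cup S_2}$ has a singular value outside $[\sqrt n/2,2\sqrt n]$. We show that w.h.p. no pair with $S_1\subset\mathcal I$ is bad.

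First give the columns in $S_1$ the law $Q_\tau$. The projection removes their means, so we may replace the submatrix by its centered version $M$. For a fixed unit vector $w$, $\|Mw\|^2$ is a sum of $n$ independent sub-exponential variables with means $1-o(1)$. Also, $\langle v,Mw\rangle$ is sub-Gaussian with bounded norm. Apply Bernstein's inequality on a $1/4$-net of size $9^{\ell_1+\ell_2}=e^{o(n)}$. If $\delta_0$ is small enough, the pair is bad with probability at most $e^{-5\delta_0n}$.

By (8), $\varphi\ge e^{(1-3\rho)L}$ on $\{\langle v,\xi\rangle\ge\tau\}$. Changing the signs of columns does not affect badness. Under the original law, therefore,
$$\mathbb P(S_1\subset\mathcal I\text{ and the pair is bad})\le\big(2e^{-(1-3\rho)L}\big)^{|S_1|}e^{-5\delta_0n}.$$
Since $d=ne^L$, the first factor summed over $S_1$ is at most
$$1+\sum_{l=1}^{\ell_1}\big(2en\,e^{3\rho L}/l\big)^l\le e^{3\delta_0n+o(n)}.$$
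There are at most $e^{\delta_0n+o(n)}$ choices of $S_2$. The union bound tends to zero.

Now sort $z_{\mathcal I}$ and $z_{\mathcal I^c}$ by decreasing magnitude, and cut them into blocks of sizes $\ell_1$ and $\ell_2$. Let $z^0$ consist of the two leading blocks. The Euclidean norms of the other blocks sum to at most
$$\Delta=\|z_{\mathcal I}\|_1/\sqrt{\ell_1}+\|z_{\mathcal I^c}\|_1/\sqrt{\ell_2}.$$
Hence $\frac12\sqrt n\|z^0\|\le\|(I-vv^T)Xz\|+2\sqrt n\Delta$. Together with $\|z\|\le\|z^0\|+\Delta$, this proves the lemma. ∎

## B Missing proofs in Section 3

### B.1 Proof of Proposition 3.1

Second moments evolve under $\mathcal M(A)=\mathbb E(I-\eta G_t)A(I-\eta G_t)$. This operator is self-adjoint and preserves the semidefinite cone. Splitting a symmetric $A$ into its positive and negative parts gives $|\langle A,\mathcal MA\rangle|\le\langle|A|,\mathcal M|A|\rangle$. So stability is equivalent to $\langle A,\mathcal MA\rangle\le\|A\|_F^2$ for all symmetric $A$.

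Let $J$ have rows $\sqrt{\eta/(2n)}\,g_i^T$, and put $H=J^TJ=\eta G/2$. Then $T=JJ^T$. We have
$$\mathbb E\operatorname{tr}(AG_tAG_t)=\kappa\operatorname{tr}(AGAG)+\frac1{Bn}\sum_i(g_i^TAg_i)^2,$$
so the condition becomes
$$\operatorname{tr}(AHA)-\kappa\operatorname{tr}(AHAH)\ge\frac nB\sum_i(JAJ^T)_{ii}^2 . \tag{9}$$
Take for $A$ the projection onto a top eigenvector of $H$, with eigenvalue $\lambda=\|T\|$. Cauchy–Schwarz gives $\lambda-\kappa\lambda^2\ge\lambda^2/B$. Thus $\lambda\le1$, and $\kappa\|T\|<1$ is necessary.

Assume now that $\kappa\|T\|<1$. The right side of (9) equals $\max_c\{2\operatorname{tr}(J^TD_cJA)-B\|c\|^2/n\}$. Fix $c$ and optimize over $A$ in the singular bases of $J$. In terms of the eigenpairs $(\lambda_j,w_j)$ of $T$, (9) holds for all $A$ exactly when
$$\sum_{j,l}\frac{\lambda_j\lambda_l\,(w_j^TD_cw_l)^2}{(\lambda_j+\lambda_l)/2-\kappa\lambda_j\lambda_l}\le\frac Bn\|c\|^2\qquad\text{for all }c.$$
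Since $1/u(\lambda)=1/\lambda-\kappa$, the left side is $\Psi_c(u(T))$. The remaining claims follow from Lemmas A.1 and A.2. ∎

### B.2 Proof of Corollary 3.2

The matrix $M=\frac\eta{2n}D_\alpha^{1/2}X^TXD_\alpha^{1/2}$ has the same nonzero eigenvalues as $T$. Its diagonal entries are $\eta\alpha_j/2\ge\eta|\beta_j|$. Since $u$ is convex and increasing,
$$B\ge\operatorname{tr}u(T)=\operatorname{tr}u(M)\ge\sum_ju(M_{jj})\ge\sum_ju(\eta|\beta_j|).$$
As $u(t)\ge t$, we also get $2\|\beta\|_1\le\|\alpha\|_1\le2B/\eta$.

Jensen's inequality on $S$ gives $u(\eta\|\beta_S\|_1/k)\le q$, so $\|\beta_S\|_1/k\le\eta_0/\eta$. Cauchy–Schwarz now gives (3). ∎

## C Missing proofs in Section 4

Write $h=\beta-\beta^*$, which lies in $\ker X$ at every global minimum. Put $\omega_t=1/(1-\kappa t)=1+\kappa u(t)$. Then $\omega_{\eta_0}=\omega$, and
$$t'-t=\frac{u(t')-u(t)}{\omega_t\,\omega_{t'}}. \tag{10}$$

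### C.1 Proof of Theorem 4.1(c)

At a balanced representation of $\beta^*$,
$$u(T)=\frac\eta nX_S(I-\kappa\eta\Sigma)^{-1}X_S^T. \tag{11}$$
Since $\|\bar x_i\|^2=k$ and $\|\Sigma\|\ge1$, we have $n\,u(T)_{ii}\le k\,u(\eta\|\Sigma\|)$. By (1), the target is stable at $\eta=\eta_0/\|\Sigma\|$. Hence $\eta_{\max}\ge\eta_0/2$ w.h.p.

A most stable minimum therefore has $\|\beta\|_1\le2B/\eta_0=2k\omega$, and so $\|h\|_1\le3k\omega$. By (4), $\|h\|\lesssim\sqrt k\,\omega/m$. ∎

### C.2 Proof of Theorem 4.1(a)

Let $\hat\eta$ be the largest LR at which a balanced representation of $\beta^*$ is stable. Put
$$T_*=\hat\eta X_SX_S^T/n,\qquad U_*=u(T_*),\qquad R=(I-\kappa T_*)^{-1}.$$

**Lemma C.1.** Suppose $\omega\le m$ and $k\neq2$. W.h.p., the nonzero eigenvalues of $U_*$ are $(1+o(1))q$, and $\|R\|=(1+o(1))\omega$. Moreover, $\Lambda(U_*)=B$, and this maximum is attained at some $c=\mathbf1+\gamma$ with $\|\gamma\|_\infty=o(1)$.

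*Proof.* *Step 1: the spectrum.* The value of $\Lambda$ at (11) is continuous in $\eta$. By (1), it diverges at the right end of the range $\kappa\eta\|\Sigma\|<1$. Hence $\Lambda(U_*)=B$.

Let $\lambda_-\le\lambda_+$ be the extreme nonzero eigenvalues of $T_*$, and let $u_\pm=u(\lambda_\pm)$. By (1), $u_-\le q$. By (5),
$$1-u_-/u_+=(1+\kappa u_-)(1-\lambda_-/\lambda_+)\le\omega\cdot o(1/m)=o(1).$$
So (11) reads $U_*=u_-X_SPX_S^T/n$, where $P$ commutes with $\Sigma$ and $I\preceq P\Sigma\preceq(1+o(1))I$. In particular, $\|P-I\|=o(1)$.

Let $N$ be the matrix of Lemma A.1 for $U_*$. Its row sums are $u_-\bar x_i^TP\bar x_i=(1+o(1))ku_-$. By (1), $u_-=(1+o(1))q$. Then $\|R\|=1+\kappa u_+=(1+o(1))\omega$.

*Step 2: the entries of $N$.* Let $P_s=Pe^{-sP\Sigma}$. After rescaling $s$,
$$N_{ij}=\frac{2u_-}n\int_0^\infty(\bar x_i^TP_s\bar x_j)^2ds,\qquad \|P_s-e^{-s}I\|\le o(1)(1+s)e^{-s}.$$
Put $N^0_{ij}=u_-\langle\bar x_i,\bar x_j\rangle^2/n$. By Cauchy–Schwarz,
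$$\sum_j|N_{ij}-N^0_{ij}|\le2u_-\|\Sigma\|\int_0^\infty\|(P_s-e^{-s}I)\bar x_i\|\,\|(P_s+e^{-s}I)\bar x_i\|\,ds=o(B).$$

*Step 3: any two rows overlap.* Condition on $\bar x_i$ and $\bar x_{i'}$. Suppose they agree in $k_1$ coordinates and differ in $k_2$. For $j\ne i,i'$,
$$\min\{\langle\bar x_i,\bar x_j\rangle^2,\langle\bar x_{i'},\bar x_j\rangle^2\}=(|A_1|-|A_2|)^2,$$
where $A_1,A_2$ are independent sums of $k_1$ and $k_2$ signs.

A sum of $l\ge2$ signs has mean absolute value at most $\rho_0\sqrt l$, for an absolute $\rho_0<1$. Indeed, the ratio is below one for each such $l$ and tends to $\sqrt{2/\pi}$. As $k\ne2$, either $k_1k_2=0$ or $\max\{k_1,k_2\}\ge2$. So the displayed variable has mean
$$k-2\,\mathbb E|A_1|\,\mathbb E|A_2|\ge(1-\rho_0)k.$$
Its sub-exponential norm is $O(k)$. Apply Bernstein's inequality, a union bound over $i,i'$, and Step 2. For an absolute $\delta_1>0$, w.h.p.
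$$\sum_j\min\{N_{ij},N_{i'j}\}\ge\delta_1B\qquad\text{for all }i,i'.$$

*Step 4: the maximizer.* We use Dobrushin's contraction argument. Let $c\ge0$ be a Perron eigenvector of $N$ with mean entry one. Let $c_i$ and $c_{i'}\le1$ be its largest and smallest entries. The row sums of $N$ are $(1+o(1))B$, so
$$B(c_i-c_{i'})=\sum_j(N_{ij}-N_{i'j})(c_j-c_{i'})+o(B)\le(1-\delta_1+o(1))B(c_i-c_{i'})+o(B).$$
Hence $c_i-c_{i'}=o(1)$. ∎

The hypothesis of part (a) is $m\ge\sqrt{1+\varepsilon}\,\omega^2$, so the lemma applies. Take any $\theta\in\mathcal S(\hat\eta)$. Balancing $\theta$ decreases $T$ and leaves $\beta$ unchanged. We may therefore assume $T=\hat\eta XD_{|\beta|}X^T/n$.

Put $U=u(T)$ and $g=\|\gamma\|_\infty$. Stability gives $\Psi_c(U)\le B\|c\|^2/n=\Psi_c(U_*)$. By Lemma A.1(3),
$$0\ge\operatorname{tr}\big((I+2D_\gamma)(U-U_*)\big)+\Psi_\gamma(U)-\Psi_\gamma(U_*). \tag{12}$$

Since $I+2D_\gamma\succeq0$, Lemma A.2(1) bounds the trace from below by $\hat\eta\sum_j\pi_j(|\beta_j|-\beta_j^*)$, where
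$$\pi_j=\xi_j^TR(I+2D_\gamma)R\,\xi_j/n\in\big[1-2g,\ (1+2g)\|R\|^2\big].$$

For the other two terms, define $T'$ using the coefficients $\min\{|\beta_j|,\beta_j^*\}$, and put $U'=u(T')$. Then $U'\preceq U$ and $U'\preceq U_*$. Lemma A.2(1) gives
$$\operatorname{tr}(U_*-U')\le\operatorname{tr}(R(T_*-T')R)\le\hat\eta\|R\|^2\|h_S\|_1.$$
By Lemma A.1(2) and (4), $\Psi_\gamma(U)-\Psi_\gamma(U_*)\ge-12g^2\hat\eta\|R\|^2\|h_S\|_1$.

Substituting both bounds in (12) yields
$$(1-2g)\|h_{S^c}\|_1\le(1+2g+12g^2)\|R\|^2\|h_S\|_1=(1+o(1))\,\omega^2\|h_S\|_1.$$
Together with (7), this forces $h_S=0$ and then $h=0$. Finally, $\mathcal S(\eta_{\max})\subset\mathcal S(\hat\eta)$. ∎

### C.3 Proof of Theorem 4.1(b)

**Lemma C.2.** Let $m\le\mu=O(m)$. Let $t,r\ge0$ be deterministic sequences such that $t+r>0$, $\kappa t<1$ and $\omega_t^2=O(m)$. Suppose that, for a fixed $\delta>0$,
$$\vartheta:=\frac{2C_0\kappa\omega_tr}\mu\le\frac12,\qquad u(t)+\frac{r\mu}{1-\vartheta}\le(1-\delta)q. \tag{13}$$
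Then w.h.p. $\eta_{\max}\ge t+r$.

*Proof.* Take $z$ from Lemma A.4 and put $\eta=t+r$. The balanced parameter with $\beta=(t\beta^*+rz)/\eta$ is a global minimum. It has $T=T_0+E$, where
$$T_0=tX_SX_S^T/n,\qquad E=rXD_{|z|}X^T/n.$$

Let $\Pi$ be the projection onto $\operatorname{range}(X_S)$. By (5), $\Pi_{ii}=(1+o(1))k/n$. By (5) and $\omega_t=O(m)$,
$$U_0:=u(T_0)=u(t)\,\Pi(I+\Delta)\Pi\quad\text{with }\|\Delta\|=o(1).$$
Thus $n(U_0)_{ii}=(1+o(1))k\,u(t)$, and $R=I+\kappa U_0$ has norm $(1+o(1))\omega_t$. It follows that $\kappa\|R\|\|E\|\le\vartheta$. By Lemma A.2(2), $\kappa\|T\|<1$ and
$$u(T)\preceq U_0+RER/(1-\vartheta).$$

It remains to bound the diagonal of $RER$. We have $nE_{ii}=r\|z\|_1\le(1+o(1))rk\mu$. Write $Re_i=e_i+\psi_i$, where $e_i$ is a coordinate vector and $\psi_i=\kappa U_0e_i$. Since $\Pi v=v$ and $\kappa u(t)\le\omega_t$,
$$n\|\psi_i\|^2\lesssim\omega_t^2k,\qquad n\langle v,\psi_i\rangle^2\lesssim\omega_t^2\big(nv_i^2+o(k)\big).$$
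By (5) and $L\log n=o(n)$, we have $nv_i^2\lesssim\sqrt{k\log n}=o(km)$. The matrix bound in Lemma A.4 now gives
$$n\,\psi_i^TE\psi_i\lesssim\frac{r\omega_t^2}\mu\big(nv_i^2+o(k)\big)=o(rk\mu).$$
The triangle inequality for the seminorm defined by $E$ gives $n(RER)_{ii}\le(1+o(1))rk\mu$. Hence $n\max_iu(T)_{ii}\le(1+o(1))(1-\delta)B$, and the minimum is stable by (1). ∎

By (3), part (b) follows once we show that
$$\eta_{\max}\ge\eta_0\big(1+c'_\varepsilon\min\{1,\omega/m\}\big).$$
Note that $\eta_0\omega/m=q/m$, and that the hypothesis gives $m\le(1-\varepsilon/2)\omega^2$. Let $m_0$ be a large absolute constant, and put $\bar m=\max\{m,m_0\}\le2m_0m$. By splitting into subsequences, we may assume that one of the following cases holds for all $n$.

**Case 1: $\omega\le8\sqrt{\bar m}$.** Take $\mu=m$, and define $t,r$ by
$$u(t)=(1-\zeta)q,\qquad r=(1-\varepsilon/8)\zeta q/m.$$
Then $(1-\zeta)\omega\le\omega_t\le\omega$, and $\vartheta\le2C_0\zeta\omega^2/m^2\lesssim\zeta$. Fix $\zeta\le\varepsilon/8$ so small that $\vartheta\le\varepsilon/16$. Then (13) holds with $\delta=\zeta\varepsilon/16$. By (10),
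$$t+r-\eta_0\ge\frac{\zeta q}m\Big(1-\frac\varepsilon8-\frac{1-\varepsilon/2}{1-\zeta}\Big)\ge\frac{\zeta\varepsilon}4\cdot\frac qm.$$

**Case 2: $8\sqrt{\bar m}<\omega\le16\bar m$.** Take $\mu=\bar m$, $\omega_t=\sqrt{\bar m}$ and $r=q/(4\bar m)$. Then $u(t)\le q/8$ and $\vartheta\le8C_0/\sqrt{m_0}\le1/2$, so (13) holds. By (10),
$$t+r-\eta_0\ge\frac q{4\bar m}-\frac q{\omega\sqrt{\bar m}}\ge\frac q{16m_0m}.$$

**Case 3: $\omega>16\bar m$.** Take $\mu=\bar m$, $t=0$ and $r=2$. Then $\vartheta\le4C_0/m_0\le1/2$ and $q\ge\omega-1\ge15\bar m$, so (13) holds. Hence $\eta_{\max}\ge2\ge2\eta_0$. ∎

### C.4 Proof of Theorem 4.2

Put $\sigma=\omega/m=O(1)$. Here $B\ge\omega\to\infty$, so $\kappa\to1$ and $q=(1+o(1))\omega$. Define
$$F(t)=t+\frac{q-u(t)}m\qquad(0\le t\le\eta_0),$$
and let $t_*\le\eta_0$ satisfy $\omega_{t_*}=\sqrt m$. By (10),
$$F(t_*)-F(t)=\frac{\kappa\,(u(t_*)-u(t))^2}{m\,\omega_t}. \tag{14}$$
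We also have $t_*=1+o(1)$ and $(q-u(t_*))/m=(\omega-\sqrt m)/m+o(\sigma)$.

**Step 1: a lower bound on the LR.** Fix $\delta\in(0,1/2)$. Apply Lemma C.2 with
$$\mu=m,\qquad u(t)=(1-\delta)u(t_*),\qquad r=(1-\delta)(q-u(t_*))/m.$$
Here $\vartheta=O(m^{-1/2})$, so (13) holds with $\delta/2$ for large $n$. By (10), $t+r\ge F(t_*)-3\delta q/m$. Since $\delta$ is arbitrary,
$$\eta_{\max}\ge F(t_*)-o(\sigma). \tag{15}$$

**Step 2: the coordinates on the support.** Take a most stable minimum. Put $\eta=\eta_{\max}$ and $t=\eta\|\beta_S\|_1/k$, and let $z$ be the part of $\beta$ outside $S$. By (2) and Jensen's inequality, $u(t)+\eta\|z\|_1/k\le q$. In particular, $t\le\eta_0$. Together with (7), this gives
$$\eta-t\le\eta\Big(1-\frac{\langle\beta,\beta^*\rangle}k\Big)\le\frac{\eta\|h_S\|}{\sqrt k}\le\frac{\eta\|z\|_1}{km}+o(\sigma)\le\frac{q-u(t)}m+o(\sigma). \tag{16}$$
Thus $\eta\le F(t)+o(\sigma)\le F(t_*)+o(\sigma)$. By (15), all terms in (16) agree up to $o(\sigma)$, and $F(t_*)-F(t)=o(\sigma)$.

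Since $\omega_t\le\omega$, (14) gives $u(t)=u(t_*)+o(\omega)$. So the common value in (16) is $(\omega-\sqrt m)/m+o(\sigma)$. Also $\eta=F(t_*)+o(\sigma)=(1+o(1))(1+\omega/m)$. Dividing by $\eta$, we find that each of
$$1-\frac{\langle\beta,\beta^*\rangle}k,\qquad\frac{\|h_S\|}{\sqrt k},\qquad\frac{\|z\|_1}{km}$$
equals $s_*+o(\sigma)$. Expanding the square and using $s_*\le\sigma$ gives $\|h_S+s_*\beta^*_S\|=o(\sigma\sqrt k)$.

**Step 3: the coordinates off the support.** Since $Xz=-X_Sh_S$, Step 2 gives $\|Xz-s_*y\|=o(\sigma\sqrt{nk})$. Using $km\sqrt{2L}=\sqrt{nk}$, we obtain
$$\|(I-vv^T)Xz\|=o(\sigma\sqrt{nk}),\qquad\langle v,Xz\rangle=\sqrt{2L}\,\|z\|_1+o(\sigma\sqrt{nk}).$$

Fix $\rho$, and let $\mathcal I$ be as in Lemma A.5. Theorem 4.1(c) gives $\|z\|\lesssim\sigma\sqrt k$. Apply (6) to $z_{\mathcal I}$, and use the definition of $\mathcal I$ for the other coordinates:
$$\langle v,Xz\rangle\le\sqrt{2L}\,\big(\|z\|_1-\rho\|z_{\mathcal I^c}\|_1\big)+o(\sigma\sqrt{nk}).$$
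Hence $\sqrt L\|z_{\mathcal I^c}\|_1=o(\sigma\sqrt{nk})$. Lemma A.5 now gives $\|z\|\lesssim(\sqrt\rho+o(1))\sigma\sqrt k$. As $\rho$ is arbitrary, $\|z\|=o(\sigma\sqrt k)$. Combined with Step 2, this proves the theorem. ∎

### C.5 Proof of Proposition 4.3

We have $\eta\Phi/2=\kappa\|T\|+\operatorname{tr}(T)/B$. At a stable minimum, each of the two terms is at most one.

Conversely, suppose that their sum is at most one. Then $\kappa\|T\|<1$. The diagonal of $T$ is constant, so
$$n\,u(T)_{ii}\le\frac{\operatorname{tr}T}{1-\kappa\|T\|}\le B.$$
The minimum is stable by (1).

Now let $k=1$ and $S=\{1\}$, so that $B_*^2=m$. A balanced representation of the target has $\Phi=2$. At any global minimum, $\|G\|\ge\alpha_1$ and $\operatorname{tr}G=\|\alpha\|_1$. Therefore
$$\Phi/2\ge|\beta_1|+\|h_{S^c}\|_1/B\ge1-|h_1|+\|h_{S^c}\|_1/B.$$
By (7) and $B\le(1-\varepsilon)m$, the right side exceeds one unless $h=0$. ∎
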